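# The Minimax Stein Risk of Uniform-Block Covariance Matrices with a Fixed Number of Unknown Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ Gaussian variables form a fixed number $K\ge2$ of known interconnected communities, their uniform-block covariance matrix can be estimated from $n\ge K$ observations with Stein risk of order $1/n$, whatever the dimension. In applications the communities are learned from the same data. We determine how much of this accuracy any procedure can then retain. Whenever $p/n\to\infty$, the minimax Stein risk with an unknown partition is
$$\{1+o(1)\}\,p\log\left(1+\frac{e\,K^{2p/(n-K+1)}}{p}\right).$$
Until it reaches order $p$, the risk is thus exponential in $p/n$, although counting partitions suggests linear growth. The cause is a contrast between communities that has exponentially small variance and cannot be located. For $\log p\ll n\le p$, we also find the minimax rate under any bound on the conditioning. In particular, the rate falls to $p/n$ in the latent factor submodel. An example with $n=o(\log p)$ shows that the risk can be $p^{2-o(1)}$ even when almost all pairs of variables can be classified correctly.

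## 1 Introduction

High-throughput studies measure far more features than subjects, so their covariance matrices can be estimated only with the help of structure. One recurring pattern is that features fall into communities, with nearly constant covariances inside each community and between each pair of communities. Yang, Chen and Chen (2023) call the resulting matrices *uniform-block*. For a known partition, they show that averaging the blocks of the sample covariance matrix gives the uniformly minimum variance unbiased estimator of the covariance matrix, and they invert it in closed form. A closely related representation is due to Archakov and Hansen (2024).

In their applications the partition comes from a preliminary algorithm, and they propose unifying community detection with estimation as future work. Bunea et al. (2020) give minimax separation rates for recovering such a partition. Chen, Tokdar and Groh (2025) develop a Bayesian procedure for estimating the partition and the matrix jointly. For block-diagonal matrices with bounded eigenvalues, Devijver and Gallopin (2018) obtain Hellinger risk bounds that account for the number of partitions. To our knowledge, the minimax risk over the full uniform-block model has not been determined for a loss that measures errors relative to the true variances.

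We determine it for the loss of James and Stein (1961),
$$L(G,\Sigma)=\operatorname{tr}(G\Sigma^{-1})-\log\det(G\Sigma^{-1})-\dim(\Sigma).$$
There are at most $K^p$ partitions, so one might expect an unknown partition to cost about $p\log(K)/n$. The answer is governed instead by
$$M=K^{2p/m},\qquad m=n-K+1 .$$

This paper contributes three results, all for Gaussian data and fixed $K$. Firstly, the minimax risk is asymptotic to $p\log(1+eM/p)$ whenever $p/n\to\infty$. The lower bound holds even if the community sizes are known. Secondly, for $\log p\ll n\le p$, we find the minimax rate over a scale of submodels. The exponential growth disappears in the latent factor submodel, so it comes from the wider parameter space that Yang et al. allow. Lastly, we construct matrices with strongly correlated communities for which nearly perfect clustering does not prevent a nearly quadratic risk.

The mechanism behind the lower bounds is known from random number partitioning: among exponentially many signed sums of Gaussian vectors, some are exponentially short (Karmarkar et al., 1986; Turner, Meka and Rigollet, 2020). The closest statistical work is Perry et al. (2018). For $p$ proportional to $n$, they study the detection of negative spikes by exhaustive search and by conditional second moments, and the detection threshold we use already appears there for sign vectors. Abbe, Li and Sly (2021) compare planted and unplanted laws in the related symmetric perceptron. What we add is the estimation risk. It requires control of the posterior second-moment matrix of a $K$-valued spike, and estimators that match the bound with no restriction on the eigenvalues.

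Section 2 presents the model, the theorems and the estimators. Section 3 works through two scenarios, and Section 4 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 *The Uniform-Block Model with an Unknown Partition*

Let the $n\times p$ matrix $X$ have independent $N(0,\Sigma)$ rows, and put $S=X^\top X/n$ and $\Omega=\Sigma^{-1}$. Throughout, $K\ge2$ is fixed, $n\ge K$ and $p\ge2K$.

Let $\mathcal Z$ be the set of partitions $z=\{T_1,\ldots,T_K\}$ of $\{1,\ldots,p\}$ into cells of size at least two. The class $\mathcal U_z$ consists of the positive definite matrices with entries
$$\sigma_{ij}=a_{kk}\,\mathbb I(i=j)+b_{kk'}\qquad(i\in T_k,\ j\in T_{k'}),$$
where $A=\operatorname{diag}(a_{11},\ldots,a_{KK})$ and $B=(b_{kk'})$ is symmetric. This is the model of Yang et al. (2023), with the variables in any order. We write $\mathcal U=\bigcup_{z\in\mathcal Z}\mathcal U_z$, and $D$ for the $p\times p$ diagonal matrix with $D_{jj}=a_{kk}$ for $j\in T_k$.

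We use the representation of Archakov and Hansen (2024) in the following form. For any partition $y$, let $U_y$ have the normalized indicators of the cells as its columns. Let $Q_T$ be the orthogonal projection onto the vectors that are supported on $T$ and sum to zero. For symmetric $G$, define
$$G_{[y]}=U_y^\top GU_y,\qquad a_T(G)=\frac{\operatorname{tr}(Q_TG)}{|T|-1},\qquad
\Pi_yG=\sum_{T\in y}a_T(G)Q_T+U_yG_{[y]}U_y^\top .\tag{1}$$
Cells of size one are omitted from such sums. The linear map $\Pi_y$ preserves the semidefinite order.

If $\Sigma\in\mathcal U_z$, then $\Pi_y\Sigma=\Sigma$ for every refinement $y$ of $z$. For $y=z$, we call the two terms in (1) the *within part* $\Sigma^{w}$ and the *between part* $\Sigma^{b}$. Inverting the numbers $a_T(\Sigma)$ and the matrix $\Sigma_{[z]}$ gives $\Omega=\Omega^w+\Omega^b$.

The estimator of Yang et al. is $\widetilde\Sigma_z=\Pi_zS$. Put $p_k=|T_k|$ and $q=K+K(K+1)/2$. At the true partition, unbiasedness and the law of a Wishart determinant give
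$$\operatorname EL(\widetilde\Sigma_z,\Sigma)
=-\sum_{k=1}^K\left\{\operatorname E\log\frac{\chi^2_{n-k+1}}{n}+(p_k-1)\operatorname E\log\frac{\chi^2_{n(p_k-1)}}{n(p_k-1)}\right\}
=\frac qn+O(n^{-2}),\tag{2}$$
uniformly in $p$ and $\Sigma$. We compare (2) with
$$R=\inf_{\widehat\Sigma}\ \sup_{\Sigma\in\mathcal U}\operatorname EL(\widehat\Sigma,\Sigma),$$
where the infimum is over all positive definite estimators, uniform-block or not.

For $1\le\Theta<\infty$, let $\mathcal U(\Theta)$ be the subclass with $\Sigma\succeq D/\Theta$, and let $\mathcal U(\infty)=\mathcal U$. Denote the corresponding minimax risk by $R(\Theta)$. The class $\mathcal U(1)$ is defined by $B\succeq0$. It is the latent factor submodel, in which each variable is the factor of its community plus independent noise.

### 2.2 *Matrix Estimation over the Full Model*

**Theorem 1 (Asymptotic minimax risk).** *Fix $K\ge2$. If $n\ge K$ and $p/n\to\infty$, then*
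$$R=\{1+o(1)\}\,p\log\left(1+\frac{eM}{p}\right).$$
*The sample size may be bounded or divergent. The lower bound remains valid if it is known that $A=I_K$ and that the community sizes differ by at most one.*

For the lower bound we hide one contrast of small variance. Fix distinct numbers $g_1,\ldots,g_K$ with $\sum g_k=0$ and $\sum g_k^2=K$, and fix sizes $p_1,\ldots,p_K$ that sum to $p$ and differ by at most one. Draw a labeling $\ell:\{1,\ldots,p\}\to\{1,\ldots,K\}$ uniformly among those with these sizes. Independently, draw $\omega$ uniformly from $[0,1/p]^K$. For $\theta>0$, put
$$w_j=g_{\ell(j)}+\omega_{\ell(j)},\qquad v=w/\|w\|,\qquad \Omega_v=I_p+\theta vv^\top .\tag{3}$$
Then $\Omega_v^{-1}\in\mathcal U(1+\theta)$, with $A=I_K$. The perturbation $\omega$ is what produces $n-K+1$ rather than $n$ in the exponent of $M$.

**Proposition 1 (A hidden contrast).** *Let $p/n\to\infty$, and suppose that, for a fixed $\varepsilon>0$,*
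$$\log(1+\theta)-\frac{\theta}{1+\theta}\le\log M-\varepsilon-\frac{5K^2\log p}{n}.\tag{4}$$
*Then the total variation distance between the law of $X$ under the prior (3) and its law under $\Sigma=I_p$ tends to zero. The Bayes risk is at least*
$$\{1-o(1)\}\,p\log(1+\theta/p)-\log(1+\theta).$$

This also limits inference on the precision matrix. Suppose an upper confidence bound for the spectral norm of $\Omega$ has coverage $1-\alpha$ over $\mathcal U$. When $\Sigma=I_p$ and $p/n\to\infty$, the bound must be at least $M^{1-o(1)}$ with probability at least $1-\alpha-o(1)$.

Two estimators give the upper bound. The first guards against all partitions at once:
$$\widehat\Sigma_0=\arg\max\left\{\det G:\ G\succ0,\ \operatorname{tr}(G\widetilde\Sigma_z^{-1})\le p\ \text{ for all }z\in\mathcal Z\right\}.$$
Since $n\ge K$, every $\widetilde\Sigma_z$ is almost surely nonsingular, and the maximizer exists and is unique. An analogous determinant maximization describes the estimator under nonnegative partial correlations (Slawski and Hein, 2015; Soloff, Guntuboyina and Jordan, 2020).

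The second estimator selects a matrix that fits the data and then shrinks it. For $n>K$ and fixed $\delta\in(0,1)$, set
$$\gamma=\frac pn,\qquad C_0=8(K^2+1)\log K,\qquad u=\frac{2(p\log K+\delta n)}{n-K},$$
$$h=\min\{16K\Theta,\ e^{1+u}+eK\},\qquad t=\frac p{p+h},\qquad \tau=e^{-2-2C_0\gamma}.$$
Write $d_{ij}(G)=G_{ii}+G_{jj}-2G_{ij}$, and let $z\wedge z'$ denote the common refinement of two partitions. Call a pair $(\Sigma',z')$ with $\Sigma'\in\mathcal U_{z'}$ *compatible* if

- **(C1)** $L(\Pi_{z\wedge z'}S,\Sigma')<C_0\gamma$ for every $z\in\mathcal Z$;
- **(C2)** $1/2<d_{ij}(S)/d_{ij}(\Sigma')<2$ for all $i\ne j$;
- **(C3)** $L(S_{[z]},\Sigma'_{[z]})<u$ for every $z\in\mathcal Z$.

These conditions are open in $\Sigma'$, so if a compatible pair exists, one with rational entries exists. Take the first such pair in a fixed enumeration, and put
$$\widehat\Sigma=t\,(\Sigma'^{\,w}+\tau\Sigma'^{\,b}).$$
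If there is no compatible pair, put $\widehat\Sigma=\widehat\Sigma_0$.

**Proposition 2 (Risk of the two estimators).**

*(1) For all $n\ge K$ and $p\ge2K$, with $C$ depending only on $K$,*
$$\sup_{\Sigma\in\mathcal U}\operatorname EL(\widehat\Sigma_0,\Sigma)\le p\log M+Cp .$$

*(2) Suppose $n\le p$ and $n/\log p\to\infty$. Then eventually, for all $\Theta\in[1,\infty]$ and with $C$ depending only on $K$ and $\delta$,*
$$\sup_{\Sigma\in\mathcal U(\Theta)}\operatorname EL(\widehat\Sigma,\Sigma)\le(1+\delta)\,p\log(1+h/p)+Cp/n .$$

### 2.3 *Matrix Estimation with Bounded Conditioning or Visible Communities*

The matrices in (3) are badly conditioned, and their communities are invisible in a heatmap. The next two theorems examine these features in turn.

**Theorem 2 (Minimax rate under a conditioning bound).** *Fix $K\ge2$, and suppose $n\le p$ and $n/\log p\to\infty$. Uniformly in $\Theta\in[1,\infty]$, with constants depending only on $K$,*
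$$R(\Theta)\asymp\frac pn+p\log\left\{1+\frac{\min(\Theta,M)}p\right\}.$$
*In particular, the minimax risk over the latent factor submodel has order $p/n$.*

For $\Theta\ge2$, the same rate holds over the matrices in $\mathcal U$ with condition number at most $\Theta$. Indeed, this class lies in $\mathcal U(\Theta)$ and supports the priors used in the proof. The rate $p/n$ therefore fails as soon as both $\Theta$ and $M$ are of larger order than $p/n$.

**Theorem 3 (Lower bound with visible communities).** *Fix $K\ge2$ and $g\in\mathbb R^K$ with $\|g\|^2=K$ and $g_1\ne g_2$. Let $K$ divide $p$, and let $B_0\succeq0$ satisfy $B_0g=0$. With $\Phi$ the standard normal distribution function, put*
$$\Delta=b_{0,11}+b_{0,22}-2b_{0,12},\qquad J=(p/K)\,\Phi(-\sqrt{n\Delta}).$$
*Let $\Sigma_*$ be the uniform-block matrix with equal community sizes and*
$$A=I_K,\qquad B=B_0-(1-e^{-J/n})\,gg^\top/p .$$
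*There are constants $c,C>0$, depending only on $K$ and $g$, with the following property. If $J\ge Cn\log p$, then every estimator has Stein risk at least $cJ^2/(n\log p)$ at some reordering of the variables of $\Sigma_*$.*

Here $A$, $B$ and the community sizes are all known. The quantity $J$ measures the number of variables whose membership is ambiguous.

## 3 Examples

### 3.1 *Scenario 1: The Sample Size Needed for Consistency*

Consider the loss per variable, $L/p$. Let $n=\lfloor 2p\log K/(\kappa\log p)\rfloor$ for a fixed $\kappa>0$, so that $M\sim p^\kappa$. Theorem 1 gives
$$\frac Rp\sim\begin{cases}e\,p^{\kappa-1},&\kappa<1,\\ \log(1+e),&\kappa=1,\\ (\kappa-1)\log p,&\kappa>1.\end{cases}$$
Uniform consistency in risk thus has a sharp threshold at $n=2p\log K/\log p$. By contrast, $n/\log p\to\infty$ suffices in the latent factor submodel, and $n=K$ suffices for a known partition.

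### 3.2 *Scenario 2: Nearly Perfect Clustering*

In Theorem 3, take $K=3$ and
$$B_0=\begin{pmatrix}1&0&0\\0&1&-1\\0&-1&1\end{pmatrix},\qquad g=\sqrt{3/2}\,(0,1,1)^\top .$$
Up to $O(1/p)$, the correlation is $1/2$ inside each community and $-1/2$ between the last two. We have $d_{ij}(\Sigma_*)=2$ inside a community and $d_{ij}(\Sigma_*)\ge4-O(1/p)$ otherwise. The rule $d_{ij}(S)<3$ therefore decides whether two given variables share a community with error probability at most $e^{-cn}$.

Let $n\to\infty$ with $n=o(\log p)$. The expected fraction of misclassified pairs tends to zero. Nevertheless $J=p^{1-o(1)}$, so every estimator has risk at least $p^{2-o(1)}$ at some ordering. This matches the worst case over all of $\mathcal U$ up to a factor $p^{o(1)}$.

## 4 Discussion

Theorem 1 shows how far the known-partition theory can be carried by a procedure that also learns the communities. The dimension-free risk (2) is lost, and for consistency the sample size must be nearly linear in $p$. Theorem 2 identifies a remedy when it is scientifically reasonable: require $B\succeq0$, and not merely $\Sigma\succ0$.

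The risk formulas are specific to Stein's loss, which heavily penalizes the overestimation of a small variance. We do not claim them for the Frobenius or spectral norm, or for a diverging $K$. Both estimators involve exponentially many partitions. Whether a polynomial-time procedure attains the risk in Theorem 1 is left open. For the related task of certifying that no signed sum is small, the polynomial-time guarantee of Venkat (2022) is far from the statistical threshold.

## Supplementary Material: Proofs

Positive constants $c$ and $C$ depend only on $K$ and on the fixed quantities $g$, $\delta$ and $\varepsilon$.

### A.1 *Preliminary Facts*

Put $f(x)=x-1-\log x$. Then $L(G,\Sigma)$ is the sum of $f$ over the eigenvalues of $G\Sigma^{-1}$. Put also $\varphi(x)=p\log(1+x/p)$. We have
$$\varphi(ax)\le a\varphi(x)\quad(a\ge1),\qquad \log(1+x)=o\{\varphi(x)\}\quad(x,p\to\infty).\tag{5}$$
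The first relation is concavity. The second holds because $\varphi(x)\ge k\log(1+x/k)$ for each fixed $k\le p$.

Expanding the trace in (1) shows that
$$a_T(G)\text{ is the average of }d_{ij}(G)/2\text{ over the pairs }\{i,j\}\subset T.\tag{6}$$
For $\Sigma\in\mathcal U_z$ and $i\neq j$,
$$\Sigma^w\preceq D,\qquad \Omega^w\preceq D^{-1},\qquad d_{ij}(\Sigma)\ge d_{ij}(\Sigma^w)\ge D_{jj}/2,\tag{7}$$
where the last inequality uses $|T|\ge2$. If $i$ and $j$ share a cell, then $d_{ij}(\Sigma)=2D_{jj}$.

Given a compactly supported prior, let $\bar\Omega=\operatorname E(\Omega\mid X)$. The posterior loss of $G$ equals $L(G,\bar\Omega^{-1})+\log\det\bar\Omega-\operatorname E(\log\det\Omega\mid X)$. Hence the Bayes risk is
$$\operatorname E\log\det\bar\Omega-\operatorname E\log\det\Omega .\tag{8}$$

**Lemma.** *Fix $d$. If $N\ge2d$ and $NW$ is Wishart with $N$ degrees of freedom and scale $I_d$, then, for a constant $C_d$ and all $x\ge0$,*
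$$\Pr\{L(W,I_d)\ge x\}\le C_dN^{d^2}e^{-(N-d)x/2}.$$

*Proof.* Put $s=N-d$. By the Bartlett decomposition, $L(W,I_d)$ is a sum of independent terms. There are $d(d-1)/2$ terms of the form $\chi^2_1/N$, and one term $f(\chi^2_\nu/N)$ for each $\nu=s+1,\ldots,N$. Direct integration gives $\operatorname Ee^{s\chi_1^2/(2N)}=(N/d)^{1/2}$ and
$$\operatorname Ee^{sf(\chi^2_\nu/N)/2}=\left(\frac N{2e}\right)^{s/2}\frac{\Gamma\{(\nu-s)/2\}}{\Gamma(\nu/2)}\left(\frac Nd\right)^{(\nu-s)/2}\le C_dN^{d/2}.$$
The inequality uses Stirling's formula in the form $\Gamma(\nu/2)\asymp\{N/(2e)\}^{(\nu-1)/2}$. Multiply these bounds and apply Markov's inequality. ∎

### A.2 *Proof of Proposition 1*

Write $\operatorname E_0$ for expectation under $\Sigma=I_p$, and put $\beta=\theta/(1+\theta)$. The likelihood ratio of $\Omega_v$ against $I_p$ is
$$\mathcal L_v=(1+\theta)^{n/2}\exp(-\theta\|Xv\|^2/2).$$

*Step 1: truncation.* Let $\delta=\varepsilon/(2K+2)$, define $\Lambda$ by
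$$\Lambda^{m/n}=K^pe^{-\delta n}p^{-2K},$$
and put $\mathcal L_v^\circ=\min(\mathcal L_v,\Lambda)$. Since $n/m\le K$,
$$\log\Lambda\ge(n/2)\log M-K\delta n-2K^2\log p .$$
Under $\Omega_v$, the variable $\log\mathcal L_v$ is distributed as $\{n\log(1+\theta)-\beta\chi^2_n\}/2$. Its variance is at most $n/2$, and by (4) its mean is at most $\log\Lambda-\delta n-\log p$. Chebyshev's inequality gives
$$\operatorname E_0\mathcal L^\circ_v\ge\Pr\nolimits_{\Omega_v}(\mathcal L_v\le\Lambda)\ge1-\frac{n/2}{(\delta n+\log p)^2}\ge1-\frac1{8\delta\log p}.\tag{9}$$

Let $(\ell',\omega',v')$ be an independent draw from the prior. Put $\rho=v^\top v'$ and $\psi=\operatorname E_0(\mathcal L_v^\circ\mathcal L_{v'}^\circ)$. A Gaussian integral gives $\operatorname E_0(\mathcal L_v\mathcal L_{v'})=(1-\beta^2\rho^2)^{-n/2}$, so
$$\psi\le\min\{\Lambda,(1-\rho^2)^{-n/2}\}.$$
In Steps 2 and 3 we prove that
$$\operatorname E\psi\le1+o(1),\qquad \operatorname E(p\rho^2\psi)\le1+o(1).\tag{10}$$
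Put $\eta=(n/p)^2$, which tends to zero.

*Step 2: pairs with $1-\rho^2>\eta$.* From (3), $\|w\|^2=p+O(1)$ and $\sum_jw_j=O(1)$. Thus $\sqrt p\,v_j=g_{\ell(j)}+O(1/p)$.

Given $v$ and $\omega'$, the overlap $\rho$ is the inner product of $v$ with a uniformly permuted unit vector. Its mean is $O(p^{-2})$ and its variance is at most $1/(p-1)$. A transposition changes it by at most $C/p$. Exposing the permutation one coordinate at a time, Azuma's inequality yields $\Pr(|\rho|>x)\le Ce^{-cpx^2}$.

By convexity of $-\log(1-x)$ on $[0,1-\eta]$, the pairs under consideration satisfy
$$\psi\le e^{b\rho^2},\qquad b=\frac{n\log(1/\eta)}{2(1-\eta)}=o(p).$$
Since $p\rho^2$ has uniformly exponential tails,
$$\operatorname Ee^{b\rho^2}=1+o(1),\qquad \operatorname E(p\rho^2e^{b\rho^2})=\operatorname E(p\rho^2)+o(1)\le1+o(1).$$

*Step 3: pairs with $1-\rho^2\le\eta$.* Fix $v$. For one choice of sign, $\|v'\mp v\|^2\le2\eta$. Let $\ell^\pm(j)$ be an index $k$ for which $g_k$ is nearest to $\pm\sqrt p\,v_j$. The $g_k$ are distinct, so each $j$ with $\ell'(j)\ne\ell^\pm(j)$ contributes at least $c/p$ to $\|v'\mp v\|^2$.

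Hence $\ell'$ differs from $\ell^+$ or $\ell^-$ in at most $s=C\eta p$ places. The number of such labelings is at most $2(eKp/s)^s=2e^{o(n)}$, because $s\log(eKp/s)=O\{(n^2/p)\log(p/n)\}$. Each has prior probability at most $(p+1)^{K-1}K^{-p}$, because the balanced multinomial coefficient is the largest one.

Now fix $\ell'$ as well. If $1-\rho^2\le x$, then $w'$ is within $C\sqrt{px}$ of the line spanned by $v$. Averaging over the cells of $\ell'$ shows that $g+\omega'$ is within $C\sqrt x$ of a fixed line in $\mathbb R^K$. This tube meets a cube of side $1/p$ in volume at most $Cx^{(K-1)/2}/p$. Therefore
$$\Pr(1-\rho^2\le x\mid v,\ell')\le Cp^{K-1}x^{(K-1)/2},$$
and so
$$\operatorname E(\psi\mid v,\ell')\le Cp^{K-1}\int_0^\Lambda r^{-(K-1)/n}\,dr\le Cp^{K-1}\Lambda^{m/n}.$$
The total contribution of these pairs to $\operatorname E\psi$ is at most
$$Ce^{o(n)}p^{2K-2}K^{-p}\Lambda^{m/n}=O(p^{-2}).$$
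Their contribution to $\operatorname E(p\rho^2\psi)$ is $O(1/p)$. This proves (10).

*Step 4: the posterior.* Averaging over the prior, define
$$Y=\operatorname E_v\mathcal L_v,\qquad Y^\circ=\operatorname E_v\mathcal L_v^\circ,\qquad H^\circ=\operatorname E_v(\mathcal L_v^\circ vv^\top).$$
By (9) and (10), $\operatorname E_0(Y^\circ-1)^2\to0$. Also $Y\ge Y^\circ$ and $\operatorname E_0Y=1$. Thus $\operatorname E_0|Y-1|\to0$, which is the total variation statement. Moreover,
$$p^{-1}\operatorname E_0\|pH^\circ-I_p\|_{\mathrm F}^2=\operatorname E(p\rho^2\psi)-2\operatorname E_0Y^\circ+1\to0 .$$

The matrix $H=\operatorname E(vv^\top\mid X)$ satisfies $H\succeq H^\circ/Y$. So, with probability tending to one, all but $o(p)$ of its eigenvalues are at least $\{1-o(1)\}/p$. This holds under $\Sigma=I_p$, and hence under the prior mixture. On this event, (5) gives $\log\det(I_p+\theta H)\ge\{1-o(1)\}\varphi(\theta)$, and the left side is always nonnegative. By (8), the Bayes risk is $\operatorname E\log\det(I_p+\theta H)-\log(1+\theta)$, and the claim follows. ∎

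### A.3 *Proof of Proposition 2*

Let $z$ be the true partition, and define
$$V=p^{-1}\max_{z'\in\mathcal Z}\operatorname{tr}(\Sigma\widetilde\Sigma_{z'}^{-1}),\qquad \xi=\lambda_{\max}(\Omega\widetilde\Sigma_z),\qquad \zeta=\lambda_{\max}(\Omega S).$$
The variable $\xi$ is at most $\sum_{T\in z}a_T(S)/a_T(\Sigma)+\operatorname{tr}(\Sigma_{[z]}^{-1}S_{[z]})$, so $\operatorname E\xi\le2K$. Since $\Pi_z$ preserves order, $\xi\le\zeta$. Finally, $\operatorname E\zeta^2\le\operatorname E\{\operatorname{tr}(\Omega S)\}^2\le3p^2$.

**Part (1).** For any $z'\in\mathcal Z$,
$$\operatorname{tr}(\Sigma\widetilde\Sigma_{z'}^{-1})=\sum_{T\in z'}(|T|-1)\frac{a_T(\Sigma)}{a_T(S)}+\operatorname{tr}(\Sigma_{[z']}S_{[z']}^{-1}).$$
By (6), each ratio is at most $\max_{i\ne j}d_{ij}(\Sigma)/d_{ij}(S)$, a maximum of variables distributed as $n/\chi^2_n$. The last trace is the sum of the $K$ diagonal entries of an inverse Wishart matrix, each distributed as $n/\chi^2_m$. So $V$ is bounded by the maximum of at most $p^2+K^{p+1}\le2K^{p+1}$ such variables.

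Chernoff's bound $\Pr(\chi^2_\nu\le\nu x)\le(ex)^{\nu/2}$, together with $n/m\le K$, gives
$$\Pr(V>x)\le2K(eKM/x)^{m/2}\qquad(x\ge eK).$$
Integrating this bound,
$$\operatorname E\log_+V\le\log M+C,\qquad \operatorname E(\log_+V)^2\le Cp^2 .\tag{11}$$

The matrix $\Sigma/V$ is feasible in the definition of $\widehat\Sigma_0$, so $\log\det(\Sigma\widehat\Sigma_0^{-1})\le p\log V$. Also $\Omega\preceq\xi\widetilde\Sigma_z^{-1}$, so $\operatorname{tr}(\widehat\Sigma_0\Omega)\le p\xi$. Therefore
$$L(\widehat\Sigma_0,\Sigma)\le p\xi+p\log V,\tag{12}$$
and part (1) follows from (11).

**Part (2).** We may assume $n\ge2K^2$. Since $\gamma\ge1$, both $\log(1/t)$ and $\log(1/\tau)$ are at most $C\gamma$.

*Step 1: the true pair is compatible.* Let $\mathcal E$ be the event that $(\Sigma,z)$ is compatible and $S_{[z]}\preceq(1+\delta)\Sigma_{[z]}$. For a refinement $y$ of $z$ occurring in (C1),
$$L(\Pi_yS,\Sigma)=\sum_{T\in y}(|T|-1)f\{a_T(S)/a_T(\Sigma)\}+L(S_{[y]},\Sigma_{[y]}).\tag{13}$$
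There are at most $K^2+1$ terms, and $a_T(S)/a_T(\Sigma)$ is distributed as $\chi^2_N/N$ with $N=n(|T|-1)$. By the Lemma, each term is at least $x$ with probability at most $p^Ce^{-nx/4}$. Take $x=8\gamma\log K$ and sum over the at most $K^p$ refinements. Then (C1) fails with probability at most $p^CK^{-p}$.

The Lemma and a union bound also show that (C3) fails with probability at most $p^Ce^{-\delta n}$. In the same way, (C2) and the bound on $S_{[z]}$ fail with probability at most $p^Ce^{-cn}$. Thus
$$\Pr(\mathcal E^c)\le p^Ce^{-cn}.\tag{14}$$

*Step 2: consequences of compatibility.* Let $(\Sigma',z')$ be any compatible pair, with diagonal matrix $D'$, and put $y=z\wedge z'$. Since $|\log x|\le1+f(x)$, condition (C1) gives
$$\tau^{1/2}\Sigma'\preceq\Pi_yS\preceq\tau^{-1/2}\Sigma' .\tag{15}$$
The same holds with $z'$ in place of $y$.

For each $j$, choose $i\ne j$ in the same true cell. By (7) and (C2),
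$$\frac{D'_{jj}}{D_{jj}}\le\frac{4d_{ij}(\Sigma')}{d_{ij}(\Sigma)}\le\frac{8d_{ij}(S)}{d_{ij}(\Sigma)}.$$
So $D'\preceq8\zeta D$ always, and $D'\preceq16D$ on $\mathcal E$.

We now bound $\operatorname{tr}(\Sigma'^{\,w}\Omega^b)$ in two ways. For $\Theta<\infty$, the relations $\Sigma'^{\,w}\preceq D'$, $D\preceq\Theta\Sigma$ and $\operatorname{tr}(\Sigma\Omega^b)=K$ bound it by $K\Theta\max_jD'_{jj}/D_{jj}$.

For the other bound, let $\lambda_1,\ldots,\lambda_K$ be the eigenvalues of $S_{[z]}(\Sigma'_{[z]})^{-1}$. By (C3) and the superadditivity of $e^x-1$ on $[0,\infty)$,
$$\operatorname{tr}(\Sigma'_{[z]}S_{[z]}^{-1})=\sum_k\lambda_k^{-1}\le\sum_ke^{1+f(\lambda_k)}\le e^{1+u}+eK .$$
Consequently
$$\operatorname{tr}(\Sigma'^{\,w}\Omega^b)\le\operatorname{tr}(\Sigma'_{[z]}\Sigma_{[z]}^{-1})\le\lambda_{\max}(\Sigma_{[z]}^{-1}S_{[z]})\,(e^{1+u}+eK).$$
Combining the two bounds,
$$\operatorname{tr}(\Sigma'^{\,w}\Omega^b)\le\zeta h\ \text{ always},\qquad \operatorname{tr}(\Sigma'^{\,w}\Omega^b)\le(1+\delta)h\ \text{ on }\mathcal E.\tag{16}$$

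*Step 3: the loss on $\mathcal E$.* Let $(\Sigma',z')$ be the selected pair, and put $\mu_T=a_T(\Sigma')/a_T(\Sigma)$. Both $\widehat\Sigma$ and $\Sigma$ are fixed by $\Pi_y$, so
$$L(\widehat\Sigma,\Sigma)=\sum_{T\in y}(|T|-1)f(t\mu_T)+L(\widehat\Sigma_{[y]},\Sigma_{[y]}).\tag{17}$$

By (6) and (C2), the ratios $a_T(S)/a_T(\Sigma)$ and $a_T(S)/a_T(\Sigma')$ lie in $[1/2,2]$, so $\mu_T\in[1/4,4]$. On the latter interval $f(x)\asymp(x-1)^2$. Applying (C1) and the decomposition (13) to both pairs gives
$$\sum_{T\in y}(|T|-1)(\mu_T-1)^2\le C\gamma .$$
Since $f(t)\ge(1-t)^2/2$ for $t\le1$,
$$f(t\mu_T)=f(t)+f(\mu_T)+(1-t)(1-\mu_T)\le(1+\delta)f(t)+C(\mu_T-1)^2 .$$
The sum in (17) is therefore at most $(1+\delta)pf(t)+C\gamma$.

The last term of (17) involves matrices of order at most $K^2$. Applying (15) to both pairs gives $\tau\Sigma\preceq\Sigma'\preceq\Sigma/\tau$. Thus $\widehat\Sigma\succeq t\tau^2\Sigma$, and the log-determinant contributes at most $C\gamma$. The trace is
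$$t\tau\operatorname{tr}(\Sigma'^{\,b}_{[y]}\Omega_{[y]})+t\operatorname{tr}(\Sigma'^{\,w}_{[y]}\Omega^w_{[y]})+t\operatorname{tr}(\Sigma'^{\,w}\Omega^b)\le K^2+16K^2+(1+\delta)th .$$
For the middle term we used (7), $D'\preceq16D$, and the fact that $D$ maps the range of $U_y$ to itself. The last term is bounded by (16).

Our choice of $t$ gives $pf(t)+th=\varphi(h)$. Hence, on $\mathcal E$,
$$L(\widehat\Sigma,\Sigma)\le(1+\delta)\varphi(h)+C\gamma .$$

*Step 4: the loss outside $\mathcal E$.* Suppose first that a compatible pair exists. By (6) and (C2), $\operatorname{tr}(\widehat\Sigma\Omega^w)\le\operatorname{tr}(\Sigma'\Omega^w)\le2p\zeta$. By (15), $\tau\Sigma'_{[z]}\preceq S_{[z]}$, so $\tau\operatorname{tr}(\Sigma'^{\,b}\Omega^b)\le K\zeta$. Together with (16) and $th\le p$, these give $\operatorname{tr}(\widehat\Sigma\Omega)\le4p\zeta$.

Next, (15) for $z'$ gives $\widehat\Sigma\succeq t\tau^{3/2}\widetilde\Sigma_{z'}$. The arithmetic-geometric mean inequality gives $\log\det(\Sigma\widetilde\Sigma_{z'}^{-1})\le p\log V$. Therefore
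$$L(\widehat\Sigma,\Sigma)\le4p\zeta+Cp^2+p\log_+V .$$
By (12), this also holds when no compatible pair exists. Now (11) gives $\operatorname EL(\widehat\Sigma,\Sigma)^2\le Cp^4$. By the Cauchy–Schwarz inequality and (14), the event $\mathcal E^c$ contributes at most $p^Ce^{-cn}=o(1)$ to the risk, uniformly in $\Sigma$ and $\Theta$. ∎

### A.4 *Proof of Theorem 1*

Fix $\varepsilon>0$ and define $\theta$ by
$$1+\theta=eM\exp\{-2\varepsilon-5K^2(\log p)/n\}.$$
Since $\log M\ge p/n$, we have $\log\theta\sim\log M\to\infty$, and (4) holds eventually. Proposition 1 and (5) give $R\ge\{1-o(1)\}\varphi(\theta)$. The prior has $A=I_K$ and fixed balanced sizes. By passing to subsequences, it suffices to consider two cases.

*Case 1: $\log M/\log p\to\infty$.* Both $\varphi(\theta)$ and $\varphi(eM)$ are asymptotic to $p\log M$. Proposition 2(1) gives the matching upper bound.

*Case 2: $\log M=O(\log p)$.* Here $n\ge cp/\log p$ along the subsequence. Thus $\theta\sim e^{-2\varepsilon}eM$ and $u=\log M+2\delta+o(1)$. Proposition 2(2) applies with $\Theta=\infty$ and $h\sim e^{2\delta}eM$. Also $p/n\le\log M=o\{\varphi(eM)\}$. By (5),
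$$e^{-2\varepsilon}-o(1)\le\frac R{\varphi(eM)}\le(1+\delta)e^{2\delta}+o(1).$$
Let $\varepsilon$ and $\delta$ tend to zero. ∎

### A.5 *Proof of Theorem 2*

*Upper bound.* Apply Proposition 2(2) with $\delta=1/2$. By (5), $\varphi(h)\le16K\varphi(\Theta)$. It remains to show that $\varphi(h)\le C\varphi(M)$. We have $u=\log M+O(1+p/n^2)$. If $p\le n^2$, then $h\le CM$ and (5) applies. If $p>n^2$, then $\log M\ge\sqrt p$, so $\varphi(M)\sim p\log M$, while $\varphi(h)\le Cp\log M$.

*Lower bound.* Fix two variables in each community, and assign each remaining variable independently and uniformly to community 1 or 2. Take $B=0$, $1/a_{22}=1+n^{-1/2}$, and $a_{kk}=1$ for $k\ne2$. The posterior factorizes over the columns of $X$.

The two possible laws of a column have Kullback–Leibler divergence $nf(1+n^{-1/2})/2\le1/4$. By Pinsker's inequality, the expected posterior variance of its label is bounded below. Since the logarithm is strongly concave on $[1,2]$, each of the $p-2K$ free columns contributes at least $c/n$ to (8). Hence $R(\Theta)\ge cp/n$.

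For the second term, consider any sequence of values of $\Theta$ and pass to subsequences. Since $\varphi(x)\le x$, the bound just proved suffices when $\min(\Theta,M)\le p/n$. It also suffices when $\min(\Theta,M)$ is bounded. If $\min(\Theta,M)\to\infty$, then $p/n\to\infty$, and $1+\theta=\min(\Theta,M/e)$ satisfies (4) with $\varepsilon=1/2$. The prior (3) is supported on $\mathcal U(\Theta)$. Proposition 1 and (5) give $R(\Theta)\ge c\,\varphi\{\min(\Theta,M)\}$.

Thus the ratio of $R(\Theta)$ to the stated rate cannot tend to zero along any admissible sequence, which gives a uniform constant. ∎

### A.6 *Proof of Theorem 3*

*Step 1: the prior.* Let $r=p/K$. Fix the members of communities $3,\ldots,K$, and arrange the other variables in $r$ pairs. Independent uniform signs $\sigma=(\sigma_1,\ldots,\sigma_r)$ decide which member of each pair joins community 1 and which joins community 2. Let $Z$ be the resulting $p\times K$ membership matrix, and put
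$$v=Zg/\sqrt p,\qquad 1+\theta=e^{J/n},\qquad\beta=\theta/(1+\theta).$$
Then $\|v\|=1$, $ZB_0Z^\top v=0$ and $\Sigma=I_p+ZB_0Z^\top-\beta vv^\top$. Hence $\Sigma\succ0$ and
$$\Omega=\Omega^0+\theta vv^\top,\qquad \Omega^0=(I_p+ZB_0Z^\top)^{-1}\preceq I_p,\qquad\det\Omega=(1+\theta)\det\Omega^0 .$$

Put $H=\operatorname E(vv^\top\mid X)$. For $0\prec G\preceq I_p$ we have $\det(G+\theta H)\ge\det G\,\det(I_p+\theta H)$. Apply this to $G=\operatorname E(\Omega^0\mid X)$ and use the concavity of $\log\det$. By (8), the Bayes risk is at least
$$\operatorname E\log\det(I_p+\theta H)-J/n .\tag{18}$$

*Step 2: no short list contains $\sigma$.* Write $X=FZ^\top+E$, where the rows of $F$ are $N(0,B_0)$ and, independently given $\sigma$, the rows of $E$ are $N(0,I_p-\beta vv^\top)$. Let $P^0$ be the law of $(\sigma,F,X)$ when $E$ instead has independent standard normal entries. The actual law has density at most $(1+\theta)^{n/2}=e^{J/2}$ with respect to $P^0$.

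By Markov's inequality, the first two columns of $F$ satisfy $\|F_1-F_2\|^2\le2n\Delta$ with probability at least $1/2$. Given such an $F$, the $r$ signs pose independent Gaussian testing problems under $P^0$. Each has Bayes error $\Phi(-\|F_1-F_2\|/\sqrt2)\ge J/r$. Any guess of $\sigma$ is then correct with probability at most $(1-J/r)^r\le e^{-J}$.

It follows that, under the actual law, any list of at most $e^{J/4}$ sign vectors computed from $X$ contains $\sigma$ with probability at most
$$1/2+e^{J/2}e^{J/4}e^{-J}\le0.6,\tag{19}$$
provided the constant $C$ in the theorem is large.

*Step 3: the posterior occupies many dimensions.* Put $k=J/\{4\log(3\sqrt p)\}$. Let $\mathcal A$ be the event that $\operatorname{cov}(\sigma\mid X)$ has at most $k$ eigenvalues above $1/(40p)$. On $\mathcal A$, consider the affine subspace through the posterior mean that is spanned by the corresponding eigenvectors. By Markov's inequality, $\sigma$ is within $1/2$ of it with posterior probability at least $0.9$.

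Distinct sign vectors this close to the subspace have projections at least one apart, and these projections lie in a ball of radius $\sqrt p$ and dimension at most $k$. A volume comparison shows that there are at most $(3\sqrt p)^k=e^{J/4}$ of them. By (19), $\Pr(\mathcal A)\le2/3$.

The vector $v$ is a constant vector plus $(g_1-g_2)/\sqrt{2p}$ times an isometric image of $\sigma$, and $H\succeq\operatorname{cov}(v\mid X)$. Outside $\mathcal A$, therefore, $H$ has more than $k$ eigenvalues above $(g_1-g_2)^2/(80p^2)$. So (18) is at least
$$\frac k3\log\left\{1+\frac{\theta(g_1-g_2)^2}{80p^2}\right\}-\frac Jn .$$
If $J\ge Cn\log p$ with $C$ large, the logarithm is at least $J/(2n)$ and $k\ge12$. The Bayes risk is then at least $kJ/(12n)\ge cJ^2/(n\log p)$. ∎

## References

Abbe, E., Li, S. and Sly, A. (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. *IEEE Symposium on Foundations of Computer Science*, 327–338.

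Archakov, I. and Hansen, P. R. (2024). A canonical representation of block matrices with applications to covariance and correlation matrices. *Review of Economics and Statistics* **106**.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics* **48**, 111–137.

Chen, Y., Tokdar, S. T. and Groh, J. M. (2025). Stochastic block covariance matrix estimation. arXiv:2502.11332.

Devijver, E. and Gallopin, M. (2018). Block-diagonal covariance selection for high-dimensional Gaussian graphical models. *Journal of the American Statistical Association* **113**, 306–314.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium* **1**, 361–379.

Karmarkar, N., Karp, R. M., Lueker, G. S. and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. *Journal of Applied Probability* **23**, 626–645.

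Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics* **46**, 2416–2451.

Slawski, M. and Hein, M. (2015). Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications* **473**, 145–179.

Soloff, J. A., Guntuboyina, A. and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *Conference on Learning Theory*.

Venkat, P. (2022). Efficient algorithms for certifying lower bounds on the discrepancy of random matrices. arXiv:2211.07503.

Yang, Y., Chen, C. and Chen, S. (2023). Covariance matrix estimation for high-throughput biomedical data with interconnected communities. arXiv:2302.01861.
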